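# On the Limits of Affine Invariance for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations in the primal variables alone, for problems with $n$ variables and $t\ge1$ equality constraints, that are invariant under affine changes of variables and under linear recombination of the objective and constraints. If $t\ge2$ and $n-t\ge8$, no such iteration reduces the error near every regular minimizer when its step is computed from derivatives at the current point by a bounded number of arithmetic operations, comparisons and radicals. For $2\le t\le n/3$, the least algebraic degree of an invariant step that does reduce the error lies between $(n/t)^{t/6}$ and $(n/t)^{3t}$. An invariant iteration that uses only local information and is locally convergent at every regular stationary point exists if and only if $n-t\le2$.

**1. Introduction.** Our aim is to determine whether the quadratic convergence theorem of Coleman [5, Theorem 3] can be improved to include affine invariance. That theorem, like earlier work of Tapia [10] and Goodman [7], treats sequential quadratic programming (SQP) as a Newton-like iteration in $x$ alone, with the multiplier given as a function of the current point. Newton's method is affine invariant [6]. The least-squares multiplier is not, because it depends on an inner product. Since the theorem admits any Lipschitz multiplier estimate, one might expect a better estimate to restore the invariance. We show that in general no direct computation can produce one, and that replacing SQP by another primal iteration does not help.

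Primal-dual methods have affine invariant analyses [11], and recent work gives them quadratic rates in $x$ even without a constraint qualification [12]. Those local results start from a good multiplier as well as a good point. We know of no earlier lower bound on the cost of starting invariantly from the point alone.

Section 2 contains the definitions. In Section 3 we show that invariance forces a method to solve polynomial equations with symmetric Galois group exactly, even though it is only asked to reduce the error. Section 4 gives an invariant, quadratically convergent SQP method; for $2\le t\le n/3$ its algebraic degree is optimal up to a constant in the exponent. In Section 5 we admit saddle points, and the obstruction then holds with no restriction on the computation.

**2. Invariant methods.** A *problem* $P$ is

$$\text{minimize }\{f(x):c(x)=0\},\tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^t$ are $C^\infty$ and $1\le t\le n$. Put $m=n-t$, $A=(\nabla c_1,\dots,\nabla c_t)$ and $L=f+\lambda^Tc$. We use the following conditions on a point $x_*$:

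(A₁) $c(x_*)=0$, $A_*=A(x_*)$ has rank $t$, and $\nabla f(x_*)+A_*\lambda_*=0$ for some $\lambda_*$;

(A₂) $Z_*^TW_*Z_*$ is nonsingular, where $W_*=\nabla^2_xL(x_*,\lambda_*)$ and the columns of $Z_*$ are a basis for $\operatorname{null}(A_*^T)$;

(A₃) $Z_*^TW_*Z_*$ is positive definite.

A *regular stationary point* satisfies (A₁) and (A₂). A *regular minimizer* satisfies (A₁) and (A₃). Norms are Euclidean.

A *reformulation* $\tilde P$ of $P$ is given by

$$\tilde f(y)=\alpha\,(f+\mu^Tc)(Ty+x_0)+\beta,\qquad \tilde c(y)=Mc(Ty+x_0),\tag{2}$$

with $T$ and $M$ nonsingular and $\alpha>0$. A *method* assigns to each $P$ and $x$ a step $s(P,x)\in\mathbf R^n$ that depends only on $f$ and $c$ in an arbitrarily small neighborhood of $x$. The next iterate is $x+s(P,x)$. The method is *invariant* if, for all reformulations,

$$s(P,Ty+x_0)=T\,s(\tilde P,y).$$

It *reduces the error* at $x_*$ if

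$$\limsup_{x\to x_*}\frac{\|x+s(P,x)-x_*\|}{\|x-x_*\|}<1.\tag{3}$$

It is *locally convergent* at $x_*$ if, for each neighborhood of $x_*$, the iterates from all sufficiently close starting points stay in that neighborhood and converge to $x_*$.

The *SQP method* with multiplier rule $\lambda=\lambda(P,x)$ takes its step from

$$\begin{pmatrix}\nabla_x^2L&A\\A^T&0\end{pmatrix}\begin{pmatrix}s\\ \nu\end{pmatrix}=-\begin{pmatrix}\nabla_xL\\c\end{pmatrix}.\tag{4}$$

We set $s=0$ if the rule is undefined or the matrix is singular. Substitution in (4) shows that the method is invariant whenever the rule, together with its domain, transforms as a multiplier does:

$$\lambda(P,Ty+x_0)=\mu+\alpha^{-1}M^T\lambda(\tilde P,y).\tag{5}$$

The least-squares rule $-(A^TA)^{-1}A^T\nabla f$ satisfies (5) for all $\alpha,\beta,\mu,M,x_0$ and all orthogonal $T$. Thus only general $T$ is missing.

We recall the convergence result of [5] in the form that we need.

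LEMMA 1. *Let $x_*$ be a regular stationary point, and suppose $\lambda(P,x)=\lambda_*+O(\|x-x_*\|)$ near $x_*$. Then the SQP step satisfies*

$$\|x+s(P,x)-x_*\|=O(\|x-x_*\|^2).\tag{6}$$

PROOF. System (4) is the Newton system for $(\nabla_xL,c)=0$ at a point within $O(\|x-x_*\|)$ of $(x_*,\lambda_*)$. The Jacobian at $(x_*,\lambda_*)$ is nonsingular by (A₁) and (A₂). ∎

Estimate (6) implies both (3) and local convergence.

To measure the cost of a step, let the *data* $d$ be the values and partial derivatives of $f$ and $c$ at $x$, up to some fixed order. A method is *algebraic* if $s$ is a semialgebraic function of $d$. This means that its graph is described by finitely many polynomial equations and inequalities; continuity is not required. The method is *defined over* $\mathbb F$ if $\mathbb F\subset\mathbf R$ is a finitely generated field containing the coefficients of such a description. Its *degree* is the least value, over these fields, of

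$$\sup_d\,[\mathbb F(d,s):\mathbb F(d)].$$

By the Galois group of a finite field extension we mean that of its normal closure.

A method is *direct* if $s$ is computed from $d$ and finitely many real constants by a bounded number of arithmetic operations, comparisons and real root extractions. A direct method is algebraic and defined over the field $\mathbb F$ generated by its constants. The Galois group of $\mathbb F(d,s)/\mathbb F(d)$ is then solvable, and it is a 2-group if only square roots occur. Gaussian elimination and the Cholesky and QR factorizations, with the usual pivoting strategies, are computations of this last kind.

**3. A lower bound at minimizers.** We build problems with rational data in which one irrational subspace carries no curvature. A reformulation can compress that subspace by an arbitrarily large factor. An invariant method must therefore find its direction exactly.

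3.1. *A family of quadratic problems.* Let $p$ be a monic rational polynomial of odd degree $N\ge3$ with distinct roots, exactly one of which, $\theta$, is real. Let $\Theta$ be the block diagonal matrix of order $2N$ made of two copies of the companion matrix of $p$. Put

$$D=\theta I-\Theta,\qquad \mathcal X=\operatorname{range}(D),\qquad \mathcal Y=\operatorname{null}(D).$$

Then $\mathbf R^{2N}=\mathcal X\oplus\mathcal Y$, $\dim\mathcal Y=2$, and $D$ is invertible on $\mathcal X$.

LEMMA 2. *There is a constant $\gamma$ with the following property. For every $\varepsilon>0$ there are rational polynomials $f,c_1,c_2$ on $\mathbf R^{2N}$, of degree at most two and vanishing at $0$, and linear coordinates $u$ on $\mathcal X$ and $v$ on $\mathcal Y$, such that*

$$f+\theta c_1+\theta^2c_2=g^Tu+\tfrac12\|u\|^2,\qquad
\begin{pmatrix}c_1+2\theta c_2\\c_2\end{pmatrix}=v+C(u,v)+\psi(u).\tag{7}$$

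*Here $\|g\|\le\gamma$, $C$ is bilinear with coefficients at most $\varepsilon$ in absolute value, and $\psi$ is polynomial of degree at most two.*

PROOF. For a skew-symmetric matrix $K$ let $B=K\Theta-\Theta^TK$. This matrix is symmetric. For $y,y'\in\mathcal Y$,

$$y^TBy'=\theta y^TKy'-\theta y^TKy'=0.\tag{8}$$

Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. In a suitable real basis $\Theta$ is block diagonal, with the block $\theta I$ on $\mathcal Y$ and blocks $aI+bJ$, $b\ne0$, on $\mathcal X$. Let $K_*$ be the skew form whose corresponding blocks are $0$ and $-J/(2b)$. The form $B_*$ then has blocks $0$ and $I$. Hence $B_*$ is positive definite on $\mathcal X$ and $B_*\mathcal Y=0$. We take $K$ rational and close to $K_*$.

Fix rational vectors $h_0,h_1$ such that, with $h=h_0+\theta h_1$, the map $y\mapsto(h^Ty,h_1^Ty)$ is invertible on $\mathcal Y$. This is a nonempty open condition on $(h_0,h_1)$. Define $f,c_1,c_2$ by the following identity in $\zeta$:

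$$f+\zeta c_1+\zeta^2c_2=(h_0+\zeta h_1)^T(\zeta I-\Theta)x+\tfrac12x^T(\zeta I-\Theta)^TB(\zeta I-\Theta)x.$$

Their coefficients are rational. Write $x=w+y$ with $w\in\mathcal X$ and $y\in\mathcal Y$, and expand in powers of $\zeta-\theta$. Using $Dy=0$ and (8), we get

$$\begin{aligned}
f+\theta c_1+\theta^2c_2&=h^TDw+\tfrac12(Dw)^TB(Dw),\\
c_1+2\theta c_2&=h^Ty+y^TBDw+\bigl[h^Tw+h_1^TDw+w^TBDw\bigr],\\
c_2&=h_1^Ty+y^TBw+\bigl[h_1^Tw+\tfrac12w^TBw\bigr].
\end{aligned}$$

Let $v=(h^Ty,h_1^Ty)^T$. Let $u$ be the coordinate vector of $Dw$ in a $B$-orthonormal basis of $\mathcal X$, chosen to depend continuously on $K$. This gives (7). As $K\to K_*$, the vector $g$ stays bounded, and $C\to0$ because $B_*\mathcal Y=0$. ∎

For the rest of this section fix an invariant algebraic method defined over $\mathbb F$, and integers $N,k$ with

$$N\ge3\text{ odd},\qquad k\ge1,\qquad 2k\le t,\qquad 2k(N-1)\le m.\tag{9}$$

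We need monic rational polynomials $p_1,\dots,p_k$ of degree $N$, each with exactly one real root $\theta_j$, whose product has Galois group $(S_N)^k$ over $\mathbb F$.

To find them, let $\mathbb F_0$ be the field of algebraic numbers in $\mathbb F$. It is a number field, and a rational polynomial has the same Galois group over $\mathbb F_0$ as over $\mathbb F$. A product of $k$ monic polynomials of degree $N$ with indeterminate coefficients has group $(S_N)^k$. By Hilbert's irreducibility theorem [8, Chapter 9], the rational specializations that preserve this group over $\mathbb F_0$ are dense in the real coefficient space. They therefore meet the nonempty open set where each factor has distinct roots and exactly one real root.

Apply Lemma 2 to each $p_j$, with a common $\varepsilon$ and on separate blocks of variables. For $\rho>0$ define a problem $Q_\rho$ as follows:

- The objective is the sum of the $k$ objectives.
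- Each block contributes the constraints $c_1+\rho=0$ and $c_2=0$.
- There are $m-2k(N-1)$ further variables, and half the sum of their squares is added to the objective.
- There are $t-2k$ further variables, each constrained to be zero.

Then $Q_\rho$ has $n$ variables and $t$ constraints. Its data $d$ at the origin satisfy $\mathbb F(d)=\mathbb F(\rho)$.

By (7), $Q_\rho$ has the reformulation

$$\begin{aligned}&\text{minimize }\tfrac12\|u+g\|^2\\ &\text{subject to } v_0=0,\quad v_j+\rho e_1+C_j(u,v_j)+\psi_j(u)=0\quad(j=1,\dots,k).\end{aligned}\tag{10}$$

Here $u\in\mathbf R^m$, $v_0\in\mathbf R^{t-2k}$, $v_j\in\mathbf R^2$ and $e_1=(1,0)^T$. The change of variables is linear and independent of $\rho$, and $\|g\|$ is bounded independently of $\varepsilon$. Let $(s_u,s_0,s_1,\dots,s_k)$ denote the step $s(Q_\rho,0)$ in these coordinates. By invariance, this is also the step for (10) at the origin.

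3.2. *The degree of an invariant step.* Consider the following property of data $d$ and the corresponding step $s$:

(G) $[\mathbb F(d,s):\mathbb F(d)]\ge N^k$, and $(S_N)^k$ is a quotient of a subgroup of the Galois group of this extension.

LEMMA 3. *Suppose that, as $\rho\to+\infty$, $s_u$ is bounded and each of $s_1,\dots,s_k$ is unbounded. Then* (G) *holds for the data of $Q_\rho$ at the origin, for some $\rho$.*

PROOF. We work in the original coordinates of $Q_\rho$. The function $\rho\mapsto s(Q_\rho,0)$ is semialgebraic and defined over $\mathbb F$. For large $\rho$ it therefore equals $\sigma(\rho)$, where $\sigma(\tau)$ is a vector of convergent Puiseux series in $1/\tau$, algebraic over $\mathbb F(\tau)$; see [3]. These series lie in the algebraically closed field

$$\mathcal P=\bigcup_{q\ge1}\overline{\mathbb F}((\tau^{-1/q})),$$

where $\overline{\mathbb F}$ is the algebraic closure of $\mathbb F$ in $\mathbf C$.

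Choose $\rho$ large and transcendental over $\mathbb F$. Evaluation at $\rho$ is a ring homomorphism on $\mathbb F(\tau)[\sigma]$, which is a field. So it is an isomorphism onto $\mathbb F(d,s)$, and it carries $\mathbb F(\tau)$ onto $\mathbb F(d)$. It suffices to prove the assertions of (G) for $\mathbb F(\tau,\sigma)/\mathbb F(\tau)$.

Let $\ell_j\ne0$ be the leading vector coefficient of the $j$th block of $\sigma$. By hypothesis, the component of this block in $\mathcal X_j$ is bounded and its component in $\mathcal Y_j$ is not. Hence $\ell_j\in\mathcal Y_j$, that is,

$$\Theta_j\ell_j=\theta_j\ell_j.\tag{11}$$

The group $\Gamma=\operatorname{Gal}(\overline{\mathbb F}/\mathbb F)$ acts on $\mathcal P$ through the coefficients, and this action fixes $\mathbb F(\tau)$. An element that fixes $\sigma$ fixes every $\ell_j$. Since $\Theta_j$ is rational, (11) shows that it fixes every $\theta_j$. But the orbit of $(\theta_1,\dots,\theta_k)$ has $N^k$ elements. Therefore $\sigma$ has at least $N^k$ conjugates over $\mathbb F(\tau)$, which proves the degree bound.

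Now let $E\subset\mathcal P$ be the normal closure of $\mathbb F(\tau,\sigma)$ over $\mathbb F(\tau)$. Restriction gives a homomorphism $\Gamma\to\operatorname{Gal}(E/\mathbb F(\tau))$. Its kernel fixes each $\theta_j$. Being normal in $\Gamma$, the kernel fixes all roots of $p_1\cdots p_k$. Hence $(S_N)^k$ is a quotient of the image. ∎

THEOREM 4. *Assume* (9). *If an invariant algebraic method defined over $\mathbb F$ reduces the error at every regular minimizer of every problem, then* (G) *holds for some data. In particular, the method has degree at least $N^k$.*

PROOF. Suppose (G) never holds. We construct one problem on which (3) fails.

For each $i\ge1$ put $\delta=\delta_i=4^{-i}$, and form $Q_\rho$ with $\varepsilon=\delta^{i+2}$. By Lemma 3, one of the following holds as $\rho\to+\infty$:

(I) $s_u$ is unbounded;

(II) $s_l$ is bounded for some $l\in\{1,\dots,k\}$.

In case (I) put $l=1$. Let $\epsilon_l=\delta/\rho$, and let $\epsilon_j=\delta^2/\rho$ for the other $j\in\{1,\dots,k\}$. Introduce the variables $z=(U,V)$ by

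$$U=\delta^2(u+g),\qquad V_0=v_0,\qquad V_j=\epsilon_j(v_j+\rho e_1).$$

Multiply the objective in (10) by $\delta^4$ and the $j$th pair of constraints by $\epsilon_j$. The resulting reformulation is

$$\text{minimize }\{\tfrac12\|U\|^2: V+q_i(z-z_i)=0\}.\tag{12}$$

Here $z_i$ is the image of the origin. The polynomial map $q_i$ vanishes in the $V_0$-block, and its $j$th block is

$$\delta^{-2}C_j(U,V_j)+\epsilon_j\psi_j(\delta^{-2}U).$$

For all sufficiently large $\rho$, the coefficients of $q_i$ are at most $\delta^i$ in absolute value. The $V_l$-part of $z_i$ is $\delta e_1$ and its other parts are $O(\delta^2)$, so

$$\|z_i\|=\delta_i\,(1+O(\delta_i^2)).\tag{13}$$

By invariance, the step $S_i$ for (12) at $z_i$ has $U$-part $\delta^2s_u$ and $V_l$-part $\delta s_l/\rho$. In case (I), choose a large $\rho$ with $\delta^2\|s_u\|\ge1$. In case (II), choose a large $\rho$ with $\|s_l\|/\rho\le\delta$. In either case, for large $i$,

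$$\|z_i+S_i\|\ge\delta_i(1-\delta_i).\tag{14}$$

It remains to combine the problems (12). Let $\chi$ be a $C^\infty$ function that equals one near the origin and vanishes outside the ball of radius $1/4$. By (13), the balls of radius $\delta_i/4$ about the points $z_i$ are disjoint and miss the origin for $i\ge i_0$. Define

$$f(z)=\tfrac12\|U\|^2,\qquad c(z)=V+\sum_{i\ge i_0}\chi\!\left(\frac{z-z_i}{\delta_i}\right)q_i(z-z_i).\tag{15}$$

For each fixed $r$, the derivatives of order $r$ of the $i$th term are $O(\delta_i^{\,i-r})$. Hence the sum is $C^\infty$ and all its derivatives vanish at $0$. The origin is therefore a regular minimizer of (15), with $\lambda_*=0$.

Near $z_i$, problem (15) coincides with (12), so the step at $z_i$ is $S_i$. Now (13) and (14) contradict (3). ∎

COROLLARY 5. *Let $t\ge2$ and $m\ge8$. For every direct invariant method there is a problem with a regular minimizer at which the method does not reduce the error. For methods whose only radicals are square roots, the same holds when $t\ge2$ and $m\ge4$.*

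PROOF. Take $k=1$ in Theorem 4, with $N=5$ or $N=3$. The group $S_5$ is not solvable, and $S_3$ is not a 2-group. ∎

*Note.* For an SQP method the failure is more severe. By semialgebraicity, either $s(Q_\rho,0)=0$ for all large $\rho$, or $A^Ts=-c$ for all large $\rho$. In the second case every block of the step is unbounded, so case (I) applies. Thus each $S_i$ can be taken to be zero or of length at least one, and the method is not even locally convergent on (15).

REMARK. Bajaj [2] used Galois groups to show that certain optimization problems cannot be solved by radicals, and Nie and Ranestad [9] computed the algebraic degree of the solution of a generic polynomial program. Those results concern exact solutions. Condition (3) asks only for a crude approximation, which the direct method with least-squares multipliers supplies. In Theorem 4 it is invariance that forces an exact algebraic number to be computed.

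**4. An invariant SQP method.** We now show that invariance and (6) are compatible if polynomial equations may be solved. At a point $x$ form the models

$$\hat f(w)=\nabla f^Tw+\tfrac12w^T\nabla^2f\,w,\qquad \hat c_i(w)=\nabla c_i^Tw+\tfrac12w^T\nabla^2c_i\,w.$$

Quadratically constrained subproblems are a known device; see [1]. We omit the constant terms and select a solution without reference to a norm.

Let $\Omega$ be the connected component of $0$ in $\{w:\hat c(w)=0,\ \hat f(w)\le0\}$. Suppose that $\hat f$ has exactly one minimizer $\hat w$ on $\Omega$, and that $\hat w$ is a regular stationary point of $(\hat f,\hat c)$. In that case let $\lambda(P,x)$ be its multiplier. Otherwise leave the rule undefined.

THEOREM 6. *The SQP method with this rule is invariant and algebraic, has degree at most $2^t\binom nt$, and satisfies* (6) *at every regular minimizer.*

PROOF. Under (2), the pair $(\hat f,\hat c)$ undergoes the same reformulation with $x_0=0$ and $\beta=0$. Hence $\Omega$ and $\hat w$ are mapped by $T^{-1}$, and (5) holds.

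By Hardt's theorem, a semialgebraic family of sets is semialgebraically trivial over each part of a finite semialgebraic partition of its parameter space [3, §9.3]. So the relation $w\in\Omega$ is semialgebraic in $(d,w)$, and the method is algebraic.

The pair $(\hat w,\lambda)$ is a nonsingular solution of the Lagrange equations of the model, and so are its conjugates over $\mathbb F(d)$. These equations consist of $n$ equations of bidegree $(1,1)$ in $(w,\lambda)$ and $t$ equations of bidegree $(2,0)$. By the multihomogeneous Bézout theorem they have at most $2^t\binom nt$ isolated complex solutions; compare [9, §3.2]. The step is a rational function of $d$ and $\lambda$, so the degree bound follows.

Let $x_*$ be a regular minimizer. When $x=x_*$, the origin is a regular minimizer of the model, with multiplier $\lambda_*$. By the implicit function theorem, for $x$ near $x_*$ the Lagrange equations of the model have exactly one solution in a fixed neighborhood $\mathcal N$ of $(0,\lambda_*)$. This solution is nonsingular and depends smoothly on $x$.

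Choose $\eta>0$ so small that, for all $x$ near $x_*$:

(i) on $\|w\|\le\eta$ the gradients of $\hat c$ are independent, and every stationary point of the model there lies, together with its multiplier, in $\mathcal N$;

(ii) $\hat f>0$ on $\{\hat c=0,\ \|w\|=\eta\}$.

Property (i) follows from continuity of the least-squares multiplier. Property (ii) holds at $x=x_*$ because the origin is a strict local minimizer, and it persists by compactness.

By (ii), $\Omega$ is a compact subset of $\|w\|<\eta$. A minimizer of $\hat f$ on $\Omega$ is stationary, since otherwise a feasible descent curve issuing from it would remain in $\Omega$. By (i), it is the solution in $\mathcal N$. Thus $\lambda(P,x)$ is defined and smooth near $x_*$, and equals $\lambda_*$ at $x_*$. Lemma 1 applies. ∎

COROLLARY 7. *Let $2\le t\le n/3$. The least degree of an invariant algebraic method that reduces the error at every regular minimizer lies between $(n/t)^{t/6}$ and $(n/t)^{3t}$. The same bounds hold if* (6) *is required.*

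PROOF. Let $k=\lfloor t/2\rfloor$, and let $N$ be the largest odd integer not exceeding $n/t$. Then (9) holds, $k\ge t/3$, and $N^2\ge N+2>n/t$. Theorem 4 gives the lower bound. The upper bound follows from Theorem 6 and $2^t\binom nt\le(2en/t)^t\le(n/t)^{3t}$. ∎

**5. Regular stationary points.** Lemma 1 does not need (A₃). Like Newton's method, SQP with least-squares multipliers converges quadratically to saddle points as well. We determine exactly when an invariant method can share this property. In this section methods need not be algebraic, or even measurable.

5.1. *The threshold.* With three or more degrees of freedom, one problem defeats all invariant methods.

THEOREM 8. *Let $m\ge3$. There are a problem $P$ with a regular stationary point at $0$, and points $x_i\to0$ with $x_i\ne0$, such that every invariant method has either $s(P,x_i)=0$ for all $i$ or $\inf_i\|s(P,x_i)\|>0$. Hence no invariant method is locally convergent at $0$.*

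PROOF. Write $x=(y_1,y_2,y_3,y_4,w,v)$ with $w\in\mathbf R^{m-3}$ and $v\in\mathbf R^{t-1}$. Take $\delta_i=4^{-i}$, and let $\chi$ be as before, now in one variable. Put

$$\begin{aligned}
f&=y_1y_2+y_3^2+\|w\|^2,\\
c_1&=y_4(1-y_3)+\sum_{i\ge1}\delta_i^{\,i}\,\chi\!\left(\frac{y_2}{\delta_i}-1\right)\left[\Bigl(1-\frac{y_2}{\delta_i}\Bigr)^2-y_1y_2-y_3^2\right].
\end{aligned}$$

The remaining constraints are $v=0$. As in (15), the sum is $C^\infty$ and all its derivatives vanish at $0$. The origin is thus stationary with $\lambda_*=0$. The reduced Hessian there is the Hessian of $f$ in $(y_1,y_2,y_3,w)$, which is nonsingular.

Let $x_i=(0,\delta_i,0,0,0,0)$. Substitute

$$y_1=a_1/\delta_i,\qquad y_2=\delta_i(1-b_1),\qquad y_3=b_2,\qquad y_4=\delta_i^{\,i}a_2,$$

and divide $c_1$ by $\delta_i^{\,i}$. The point $x_i$ becomes the origin. Near it we obtain the following problem $R$, which is the same for every $i$:

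$$\text{minimize }\{\phi_1+\|w\|^2:\ \phi_2-\phi_1=0,\ v=0\},$$

$$\phi_1=a_1(1-b_1)+b_2^2,\qquad \phi_2=a_2(1-b_2)+b_1^2.$$

Let $T(a_1,a_2,b_1,b_2,w,v)=(a_2,a_1,b_2,b_1,-w,-v)$. This map interchanges $\phi_1$ and $\phi_2$. So the reformulation of $R$ with this $T$, with $\mu=(1,0,\dots,0)^T$, $M=-I$, $\alpha=1$, $\beta=0$ and $x_0=0$, is $R$ itself. By invariance, $s(R,0)$ is fixed by $T$, and hence has the form $(a,a,b,b,0,0)$. Returning to the original variables,

$$s(P,x_i)=(a/\delta_i,\ -\delta_ib,\ b,\ \delta_i^{\,i}a,\ 0,\ 0).$$

If $a=b=0$, every $x_i$ is a fixed point of the iteration. Otherwise $\|s(P,x_i)\|\ge\max\{|a|,|b|\}>0$ for all $i$. ∎

*Note.* Memory does not help here. Suppose the step may also depend, invariantly, on the iteration number and on local information at earlier iterates. While the iteration remains at $x_i$, each step has the form above, with $a$ and $b$ independent of $i$. So either the iteration never moves, or its first nonzero step has length bounded below independently of $i$. In particular, this covers Newton's method on the Lagrange equations with any invariant local rule for the initial multiplier.

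The dimension in Theorem 8 cannot be lowered.

THEOREM 9. *If $m\le2$, there is an invariant method, using derivatives of order at most two, that satisfies* (6) *at every regular stationary point. If $m\le1$, it can be taken to be direct.*

PROOF. We set the step to zero wherever the constructions below are undefined.

For $m=0$, apply Newton's method to $c=0$.

For $m=1$, apply Newton's method to the classical system $(\det(\nabla f,A),\,c)=0$. Under (2), this system is composed with the change of variables and multiplied by a constant nonsingular matrix. The method is therefore invariant. Since $\det(\nabla f,A)=\det(\nabla f+A\lambda_*,A)$, the Jacobian at $x_*$ is

$$h\mapsto(\det(W_*h,A_*),\ A_*^Th).$$

It is nonsingular by (A₁) and (A₂).

For $m=2$, define a vector field $\omega$ by

$$\xi^T\omega(x)=\det(\xi,\nabla f(x),A(x))\quad\text{for all }\xi.$$

Order the eigenvalues of $\omega'(x)$ so that $|\nu_1|\ge\dots\ge|\nu_n|$. If $|\nu_2|>|\nu_3|$, let the $t$ columns of $Y$ span the real invariant subspace belonging to $\nu_3,\dots,\nu_n$. If also $Y^TA$ is nonsingular, put

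$$\lambda(P,x)=-(Y^TA)^{-1}Y^T\nabla f.\tag{16}$$

Under (2),

$$\tilde\omega(y)=(\alpha\det M\det T)\,T^{-1}\omega(Ty+x_0).$$

Hence $\tilde\omega'$ is a nonzero multiple of $T^{-1}\omega'T$. We may therefore take $\tilde Y=T^{-1}Y$, and (5) follows from (16).

At a regular stationary point, $\xi^T\omega'(x_*)h=\det(\xi,W_*h,A_*)$. Consequently

$$\omega'(x_*)=\kappa Z_*JZ_*^TW_*\quad\text{for some }\kappa\ne0.$$

This matrix maps into $\operatorname{null}(A_*^T)$, and by (A₂) it is invertible on that plane. So it has exactly two nonzero eigenvalues, and its kernel is complementary to $\operatorname{null}(A_*^T)$. It follows that (16) is defined and smooth near $x_*$, where it takes the value $\lambda_*$. Lemma 1 completes the proof. ∎

REMARK. Byrd and Schnabel [4] found a different obstruction for this class of methods: in general no null space basis depends continuously on $A$. Their obstruction disappears in a neighborhood of any one matrix, a fact that is used in [5]. The obstructions in Theorems 4 and 8 occur in every neighborhood of a single solution, and they apply to discontinuous methods.

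5.2. *Concluding remarks.* (1) Our bounds concern exact invariance when no multiplier is supplied. They do not restrict primal-dual methods started from a good pair $(x,\lambda)$. Nor is algebraic degree a bound on floating-point work, since the multiplier of Section 4 can be approximated iteratively.

(2) Under the dimension assumptions of Corollary 5, a bounded number of evaluations at other points does not help if error reduction is required uniformly over nearby problems. Applied to the quadratic Taylor model at $x$, a direct invariant procedure with such evaluations defines a direct invariant method in our sense. The proof of Theorem 4 then gives quadratic problems (12) on which its step satisfies (14). These problems converge coefficientwise to $\min\{\frac12\|U\|^2:V=0\}$, and they have regular minimizers within $O(\delta_i^{\,i})$ of the origin.

(3) At minimizers we have not decided whether a direct invariant method satisfying (6) exists when $t=1$ and $m\ge2$, or when $2\le m\le7$. The best constant in the exponent in Corollary 7 is also unknown.
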